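\documentclass[onecolumn,letter]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\Tr{\mathop{\rm Tr}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}
\def\artanh{\mathop{\rm artanh}\nolimits}
\def\DM{D_{\rm M}}
\def\sep{{\rm sep}}
\def\PPT{{\rm PPT}}
\def\trho{\tilde\rho}
\def\tsig{\tilde\sigma}

\begin{document}
\title{When separable measurements improve the error exponents for two full-rank quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two full-rank states of a finite-dimensional system are to be discriminated from $n$ copies held by $n$ different parties.
We determine exactly when a separable POVM improves the Hoeffding and Chernoff exponents of one-way LOCC.
This happens if and only if a certain Hermitian matrix on a single copy has a negative eigenvalue.
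Otherwise, even measurements with positive partial transposes give no improvement.
For an explicit pair of qubit states, the separable Chernoff exponent is strictly larger than that of two-way LOCC with any number of rounds.
The improvement is proved by duality and several complex variables; its size is not evaluated.
\end{abstract}

\begin{IEEEkeywords}
Simple hypothesis testing, Quantum state, Separable POVM, Two-way LOCC, Chernoff bound, Hoeffding bound, Polynomial hull
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{our} exponents describe how well two distributions can be told apart from many independent observations: those of Stein, Chernoff \cite{Chernoff}, Hoeffding \cite{Hoe}, and Han-Kobayashi \cite{HK}.
Their study for two quantum states \cite{HP,ON,Aud,NS,H07,Nag} relies on measurements that act jointly on all $n$ copies.
It is natural to ask what remains possible without entanglement between the copies.

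Hayashi \cite{H09} answered this for one-way local operations and classical communication (one-way LOCC), where the copies are measured adaptively, one after another.
For full-rank states, this method has the same four exponents as the repetition of a fixed measurement.
He then asked whether two-way LOCC or separable POVMs do better.
For the Stein exponent they do not \cite[Section 3.5]{Hbook}.
Calsamiglia, de Vicente, Mu\~noz-Tapia, and Bagan \cite{CVMB} studied the Chernoff exponent of qubit states numerically, in the still larger class of measurements with positive partial transposes (PPT).
Their data indicated a gap from the collective exponent.
They also considered it plausible that the PPT exponent equals that of a repeated measurement, which would make all the intermediate classes equivalent.

The present paper settles the question for separable POVMs, for all full-rank states in finite dimension.
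The classical Hoeffding bound is governed by a tilted distribution lying between the two hypotheses.
We introduce a quantum counterpart $\tau_s$, obtained from a convex optimization on one copy.
It is Hermitian and has trace one, but it need not be positive semidefinite.
Our main result is that separable POVMs improve on one-way LOCC \emph{if and only if $\tau_s$ is not a state}, and that the same criterion holds for PPT measurements.
For qubits of equal purity this gives a closed-form threshold. The equality suggested in \cite{CVMB} is true on one side of it and false on the other.

The improvement cannot always be obtained by communication.
For the qubit states with Bloch vectors $(\pm0.3,0,0.94)$, we prove that the Chernoff exponents satisfy
\begin{align}
C^{\to}=C^{\leftrightarrow}<C^{\sep}\le C^{\PPT}<C^{\rm all},\label{chain}
\end{align}
where $\to$ and $\leftrightarrow$ denote one-way and two-way LOCC.
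Nor can the improvement be obtained by repeating a separable measurement on blocks of fixed length.
We also show, for full-rank states, that separable POVMs never improve the Han-Kobayashi exponent, and that the last inequality in (\ref{chain}) holds whenever the states do not commute.

That separable POVMs can be stronger than LOCC was discovered by Bennett et al.\ \cite{Ben}; Chitambar-Hsieh \cite{CH} gave a single-copy separation with two hypotheses.
Exponents under locality constraints have also been studied when each copy is itself divided among a fixed number of parties \cite{MW,HO,CWY}.
Here, in contrast, each party holds one whole copy, and both hypotheses are product states.

We do not write down the improving measurement.
Instead, we regard a solution of the dual problem as a linear functional on polynomials in a complex matrix variable, and show that its value is exponentially small.
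The argument is in the spirit of Martineau's theory of carriers of analytic functionals \cite{Mar}.

Section \ref{s2} reviews the one-way exponents and defines $\tau_s$.
Section \ref{s3} states the results, and Section \ref{s4} treats the qubit example.
The two directions of the main theorem are proved in Sections \ref{s5} and \ref{s6}.
Section \ref{s7} deals with two-way LOCC, and Section \ref{s8} contains the remaining proofs.

\section{Discrimination by one-way LOCC and the tilted matrix}\label{s2}
Throughout, $\rho\ne\sigma$ are positive definite density matrices on $\mathbb C^d$, and logarithms are natural.
A test is an operator $0\le T\le I$ on $(\mathbb C^d)^{\otimes n}$, with error probabilities
\[
\alpha_n=\Tr\rho^{\otimes n}T,\qquad \beta_n=\Tr\sigma^{\otimes n}(I-T).
\]
An operator is \emph{separable} if it is a sum of $n$-fold tensor products of positive semidefinite matrices.
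A POVM, and in particular a test $\{T,I-T\}$, is separable if all its elements are.
A test is \emph{PPT} if $0\le\Theta_S(T)\le I$ for every $S\subset\{1,\ldots,n\}$, where $\Theta_S$ transposes the copies in $S$.
In \emph{two-way LOCC}, each step applies a finite-outcome instrument to one copy; both the copy and the instrument may depend on all earlier outcomes.
The number of steps is finite but arbitrary.
These classes increase in the order $\to$, $\leftrightarrow$, sep, PPT, all.

For a class $\mathcal M$, with all tests taken from $\mathcal M$, the Chernoff and Hoeffding exponents are
\begin{align*}
C^{\mathcal M}&:=\varliminf_{n\to\infty}\frac{-1}{n}\log\inf_T(\alpha_n+\beta_n),\\
B_e^{\mathcal M}(r)&:=\sup_{\{T_n\}}\Big\{\varliminf_{n\to\infty}\frac{-\log\alpha_n}{n}\ \Big|\ \varliminf_{n\to\infty}\frac{-\log\beta_n}{n}\ge r\Big\}.
\end{align*}
They do not change if limits of tests in $\mathcal M$ are admitted.
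The Han-Kobayashi exponent $B_e^{*\mathcal M}(r)$ is the infimum of $\varliminf\frac{-1}{n}\log(1-\alpha_n)$ under the same constraint on $\beta_n$.

For a single-copy POVM $M$, let $P^M_\rho(y)=\Tr\rho M_y$. Put
\[
\DM(\rho\|\sigma):=\max_M D(P_\rho^M\|P_\sigma^M),\qquad
\phi(s):=\min_M\log\sum_yP^M_\rho(y)^{1-s}P^M_\sigma(y)^s\quad(0\le s\le1).
\]
For $s<0$, define $\phi(s)$ with the maximum in place of the minimum.
Likelihood ratios are bounded uniformly in $M$, so $\phi$ is Lipschitz.
By \cite[Section V]{H09}, the one-way Stein exponent is $\DM(\rho\|\sigma)$, and
\begin{align}
C^\to=-\min_{0\le s\le1}\phi(s),\qquad
B_e^\to(r)=\sup_{0\le s<1}\frac{-sr-\phi(s)}{1-s},\qquad
B_e^{*\to}(r)=\sup_{s\le0}\frac{-sr-\phi(s)}{1-s}.\label{oneway}
\end{align}
For $0<r<\DM(\rho\|\sigma)$, the supremum defining $B_e^\to(r)$ is positive and is attained in $(0,1)$.
We call any maximizer \emph{optimal for $r$}.
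For $r=C^\to$ we have $B_e^\to(r)=r$, and the optimal $s$ are the minimizers of $\phi$ on $[0,1]$.

We use the variational formulas of Berta-Fawzi-Tomamichel \cite[Lemmas 1, 3 and Theorems 2, 4]{BFT}.
For a state $\omega$ and $0<s<1$,
\begin{align}
\DM(\omega\|\rho)&=\sup_{H=H^*}\big(\Tr\omega H+1-\Tr\rho e^H\big),\label{varD}\\
e^{\phi(s)}&=\min_{H=H^*}\big((1-s)\Tr\rho e^{sH}+s\Tr\sigma e^{(s-1)H}\big).\label{varphi}
\end{align}
The supremum in (\ref{varD}) is attained if $\omega>0$.
Define
\[
\Gamma_H(A):=\int_0^1e^{uH}Ae^{(1-u)H}du .
\]
The derivative of $\Tr Ae^H$ in the direction $\Delta$ is $\Tr\Gamma_H(A)\Delta$, and $\Tr\Gamma_H(A)=\Tr Ae^H$.
For Hermitian $H$, the map $\Gamma_H$ multiplies the $(i,j)$ entry in an eigenbasis by $(e^{h_i}-e^{h_j})/(h_i-h_j)$, read as $e^{h_i}$ when $h_i=h_j$.
Its inverse is
\[
\Gamma_H^{-1}(A)=\int_0^\infty G_tAG_t\,dt,\qquad G_t:=(e^H+t)^{-1}.
\]
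Thus $\Gamma_H^{-1}$ preserves positivity, whereas $\Gamma_H$ need not.

\begin{lem}\label{L1}
A matrix $H$ attains (\ref{varD}) if and only if $\omega=\Gamma_H(\rho)$, and there is at most one such $H$.
The minimizer $H_s$ of (\ref{varphi}) is unique and is characterized by $\Gamma_{sH}(\rho)=\Gamma_{(s-1)H}(\sigma)$.
\end{lem}
\begin{IEEEproof}
Both equations express stationarity.
The objective in (\ref{varD}) is concave in $e^H$.
Its second derivative in this variable, in the direction $\Delta$, is $-2\int_0^\infty\|G_t^{1/2}\Delta G_t\omega^{1/2}\|_2^2dt$.
If this vanishes at a maximizer, then $\Delta\rho=\Delta\Gamma_H^{-1}(\omega)=0$, so $\Delta=0$.
For $A>0$ and $0<p\le1$, the function $X\mapsto\Tr AX^{-p}$ is strictly convex on positive definite matrices.
Hence the objective in (\ref{varphi}) is strictly convex in $e^{(s-1)H}$ if $s\le1/2$, and in $e^{sH}$ if $s\ge1/2$.
\end{IEEEproof}

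For $0<s<1$, we define the \emph{tilted matrix}
\begin{align}
\tau_s:=e^{-\phi(s)}\int_0^1e^{usH_s}\rho\,e^{(1-u)sH_s}du .\label{tau}
\end{align}
For commuting states it is $\rho^{1-s}\sigma^s/\Tr\rho^{1-s}\sigma^s$.
The following normalization, which depends on $s$, is used in all the proofs:
\[
\Lambda:=H_s-(\Tr\tau_sH_s)I,\quad a:=s\Tr\tau_sH_s-\phi(s),\quad b:=(s-1)\Tr\tau_sH_s-\phi(s),\quad
\trho:=e^a\rho,\quad\tsig:=e^b\sigma .
\]
Lemma \ref{L1} gives
\begin{align}
\Gamma_{s\Lambda}(\trho)=\Gamma_{(s-1)\Lambda}(\tsig)=\tau_s,\qquad \Tr\tau_s=1,\qquad\Tr\tau_s\Lambda=0 .\label{norm}
\end{align}
In particular $\Lambda\neq0$, since $\rho\ne\sigma$.
In an eigenbasis of $\Lambda$, with eigenvalues $\lambda_i$, the diagonal of $\tau_s$ is the probability distribution
$\pi_i=\trho_{ii}e^{s\lambda_i}=\tsig_{ii}e^{(s-1)\lambda_i}$.
Measuring in this basis shows that, for $u\in[0,1]$,
\begin{align}
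\phi(u)+(1-u)a+ub\le\log\sum_i\pi_ie^{(u-s)\lambda_i}=O((u-s)^2),\label{touch}
\end{align}
with equality at $u=s$. So this measurement attains $\phi(s)$.

\begin{lem}\label{L2}
If $s$ is optimal for $r$, then $(a,b)=(B_e^\to(r),r)$.
For any $s$ with $\tau_s\ge0$, we have $\DM(\tau_s\|\rho)=a$, $\DM(\tau_s\|\sigma)=b$, and $\phi(u)\ge-(1-u)a-ub$ on $[0,1]$.
\end{lem}
\begin{IEEEproof}
The line $-(1-u)B_e^\to(r)-ur$ lies below $\phi$ and touches it at an optimal $s$. By (\ref{touch}), it equals $-(1-u)a-ub$.
If $\tau_s\ge0$, Lemma \ref{L1} and (\ref{norm}) show that $s\Lambda+aI$ and $(s-1)\Lambda+bI$ attain (\ref{varD}) for $(\tau_s,\rho)$ and $(\tau_s,\sigma)$, with values $a$ and $b$.
For the last claim, apply $-\log\sum p^{1-u}q^u\le(1-u)D(v\|p)+uD(v\|q)$ to $p=P^M_\rho$, $q=P^M_\sigma$, $v=P^M_{\tau_s}$.
\end{IEEEproof}

\section{Main result: Separable POVM}\label{s3}
\begin{thm}\label{T1}
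Let $\rho\ne\sigma$ be full-rank states on $\mathbb C^d$, let $0<r<\DM(\rho\|\sigma)$, and let $s$ be optimal for $r$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\tau_s\ge0$.
\item[(ii)] Some state $\omega$ satisfies $\DM(\omega\|\rho)\le B_e^\to(r)$ and $\DM(\omega\|\sigma)\le r$.
\item[(iii)] $B_e^{\PPT}(r)=B_e^\to(r)$.
\item[(iv)] $B_e^{\sep}(r)=B_e^\to(r)$.
\end{enumerate}
If they fail, there are $\epsilon>0$ and separable tests such that, for all large $n$,
\begin{align}
\alpha_n\le e^{-n(B_e^\to(r)+\epsilon)},\qquad\beta_n\le e^{-n(r+\epsilon)}.\label{gain}
\end{align}
\end{thm}

Taking $r=C^\to$ gives the symmetric version.

\begin{cor}\label{C1}
Let $\rho\ne\sigma$ have full rank, and let $s$ minimize $\phi$ on $[0,1]$.
If $\tau_s\ge0$, then $C^\to=C^\leftrightarrow=C^{\sep}=C^{\PPT}$.
Otherwise $C^{\sep}>C^\to$.
\end{cor}

To compare with two-way LOCC, consider full-rank qubit states with Bloch vectors $\vec r,\vec r\,'$, and put
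\[
h(\rho,\sigma):=\frac{\Tr\rho^{-1}\sigma}{2\sqrt{\det\rho^{-1}\sigma}}
=\frac{1-\vec r\cdot\vec r\,'}{\sqrt{(1-|\vec r|^2)(1-|\vec r\,'|^2)}} .
\]

\begin{thm}\label{T2}
For full-rank qubit states with $h(\rho,\sigma)\le8$, the function $\phi$ is convex on $[0,1]$, $C^\leftrightarrow=C^\to$, and $B_e^\leftrightarrow(r)=B_e^\to(r)$ for all $r>0$.
\end{thm}

The next theorem lists quantities that are not improved, whatever the eigenvalues of $\tau_s$.

\begin{thm}\label{T3}
Let $\rho,\sigma$ have full rank.
\begin{enumerate}
\item[(a)] For each $\delta>0$ there is $\epsilon>0$ such that every PPT test with $\beta_n\le e^{-n(\DM(\rho\|\sigma)+\delta)}$ has $1-\alpha_n\le e^{-n\epsilon}$.
\item[(b)] The outcome distributions $P,Q$ of a separable POVM on $\rho^{\otimes n},\sigma^{\otimes n}$ satisfy
\[
\log\sum_yP(y)^{1-s}Q(y)^s\le n\phi(s)\quad(s\le0),\qquad
\log\sum_yP(y)^{1-s}Q(y)^s\ge n\phi(s)\quad(0\le s\le1).
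\]
Consequently, $B_e^{*\sep}(r)=B_e^{*\to}(r)$.
\end{enumerate}
\end{thm}

Part (a) extends the separable Stein bound of \cite{Hbook} to PPT tests.
By part (b), the classical Chernoff exponent of $P,Q$ is at most $nC^\to$.
Thus, when $\tau_s\not\ge0$, the exponent $C^{\sep}$ is strictly larger than the regularized Chernoff exponent of separable block measurements.

Finally, the gap observed numerically in \cite{CVMB} holds in general.

\begin{thm}\label{T4}
If $\rho,\sigma$ have full rank and do not commute, then $C^{\PPT}<C^{\rm all}$.
\end{thm}

\section{Simple example}\label{s4}
\begin{cor}\label{C2}
Let $\rho,\sigma$ have Bloch vectors $(\pm x,0,z)$, where $x>0$, $z\ge0$, and $x^2+z^2<1$. Put
\[
c:=\frac{xz}{(1-x^2)\artanh x}.
\]
If $c\le1$, then $C^\to=C^{\PPT}=-\frac12\log(1-x^2)$. If $c>1$, then $C^{\sep}>C^\to$.
\end{cor}
\begin{IEEEproof}
Let $\mathsf X,\mathsf Z$ be the Pauli matrices.
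Substitution in Lemma \ref{L1} gives $H_{1/2}=-2(\artanh x)\mathsf X$.
Hence $\tau_{1/2}=(I+c\mathsf Z)/2$ and $a=b=-\frac12\log(1-x^2)$.
If $c\le1$, Lemma \ref{L2} shows that $1/2$ minimizes $\phi$, and Corollary \ref{C1} applies.

Conversely, assume $C^{\sep}=C^\to$, and let $s$ minimize $\phi$. Then $\tau_s\ge0$ and $a=b=C^\to$.
By (\ref{varD}), every state $\omega$ satisfies
\[
\DM(\omega\|\rho)\ge a+s\Tr\omega\Lambda,\qquad\DM(\omega\|\sigma)\ge a+(s-1)\Tr\omega\Lambda .
\]
If $\omega$ satisfies (ii), both are equalities, so $\omega=\tau_s$ by Lemma \ref{L1}.
Conjugation by $\mathsf Z$ exchanges $\rho$ and $\sigma$, and therefore fixes $\tau_s$.
Uniqueness of the maximizer in (\ref{varD}) now gives $s\Lambda=(s-1)\mathsf Z\Lambda\mathsf Z$.
Taking norms, we get $s=1/2$, and hence $c\le1$.
\end{IEEEproof}

For perpendicular Bloch vectors, the case plotted in \cite{CVMB}, the threshold is at Bloch length approximately $0.9454$.

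Now take $x=0.3$ and $z=0.94$. Since $\artanh0.3<0.3096$,
\[
c>\frac{0.282}{0.91\cdot0.3096}>1,\qquad h(\rho,\sigma)=\frac{0.2064}{0.0264}<8 .
\]
Corollary \ref{C2} and Theorems \ref{T2} and \ref{T4} yield (\ref{chain}).
Here $\phi$ is convex and symmetric about $1/2$, so $C^\leftrightarrow=-\frac12\log0.91$.

\section{Proof of the converse part: Theorem \ref{T3}(a) and (i)$\Rightarrow$(iv)}\label{s5}
On Hermitian matrices, use the inner product $\langle A,B\rangle=\Tr AB$.
For $\xi>0$, the map $\mathcal J_\xi(A):=(\xi A+A\xi)/2$ is positive definite for this inner product.

\begin{lem}\label{L3}
Every PPT test satisfies $\langle T,\mathcal J_\xi^{\otimes n}(T)\rangle\le\Tr\xi^{\otimes n}T$.
\end{lem}
\begin{IEEEproof}
Let $\xi_S$ act as $\xi$ on the copies in $S$ and as the identity elsewhere.
The left side is the average of $\Tr T\xi_{S^c}T\xi_S$ over all subsets $S$.
Partial transposition preserves the trace of a product of two operators, so
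\[
\Tr T\xi_{S^c}T\xi_S=\Tr\Theta_S(\xi^{\otimes n})\Theta_S(T)^2\le\Tr\Theta_S(\xi^{\otimes n})\Theta_S(T)=\Tr\xi^{\otimes n}T .
\]
\end{IEEEproof}

We prove Theorem \ref{T3}(a).
Put $D=\DM(\rho\|\sigma)$. By Lemma \ref{L1}, there is a Hermitian $H$ with $\rho=\Gamma_H(e^D\sigma)$ and $\Tr\rho H=0$.
Define $\xi_z:=\Gamma_{zH}^{-1}(\rho)>0$ for real $z$. Comparing entries in an eigenbasis of $H$, we find
\[
\xi_0=\rho,\quad\xi_1=e^D\sigma,\quad\xi_z=\mathcal J_{\xi_{2z}}(e^{zH}),\quad\Tr\xi_{2z}e^{2zH}=1,\quad\Tr\xi_z=\Tr\rho e^{-zH}=1+O(z^2).
\]
Let $T'=I-T$. The Cauchy-Schwarz inequality for $\mathcal J_{\xi_{2z}}^{\otimes n}$ and Lemma \ref{L3} give
\[
(\Tr\xi_z^{\otimes n}T')^2\le\langle T',\mathcal J_{\xi_{2z}}^{\otimes n}(T')\rangle\,(\Tr\xi_{2z}e^{2zH})^n\le\Tr\xi_{2z}^{\otimes n}T' .
\]
By assumption $\Tr\xi_1^{\otimes n}T'\le e^{-n\delta}$. Hence $\Tr\xi_z^{\otimes n}T'\le e^{-n\delta z}$ for $z=2^{-k}$, $k\ge0$.
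Another application of the Cauchy-Schwarz inequality yields
\[
(\Tr\rho^{\otimes n}T')^2\le(\Tr\rho\xi_z^{-1}\rho)^ne^{-n\delta z}.
\]
Since $\Tr\rho\xi_z^{-1}\rho=2-\Tr\xi_z+\Tr(\rho-\xi_z)\xi_z^{-1}(\rho-\xi_z)=1+O(z^2)$, a large fixed $k$ proves (a).

In Theorem \ref{T1}, (i) implies (ii) by Lemma \ref{L2}, and (iii) clearly implies (iv).
Assume (ii), and suppose that some PPT tests have second exponent at least $r$ and first exponent $a'>B_e^\to(r)$.
Put $\omega'=(1-\eta)\omega+\eta\sigma>0$.
For small $\eta>0$, convexity gives $\DM(\omega'\|\sigma)<r$ and $\DM(\omega'\|\rho)<a'$.
Apply (a) to the pairs $(\omega',\sigma)$ and $(\omega',\rho)$.
Then both $\Tr\omega'^{\otimes n}(I-T_n)$ and $\Tr\omega'^{\otimes n}T_n$ tend to zero, which is impossible. Thus (ii) implies (iii).

\section{Proof of the direct part: (\ref{gain})}\label{s6}
Assume $\tau_s\not\ge0$. By Lemma \ref{L2}, it suffices to prove that
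\[
e_n:=\min_{T\ {\rm separable\ test}}\big(\Tr\trho^{\otimes n}T+\Tr\tsig^{\otimes n}(I-T)\big)
\]
decays exponentially. This gives (\ref{gain}) and the remaining implication (iv)$\Rightarrow$(i).

The \emph{polynomial hull} $\hat K$ of a compact set $K\subset\mathbb C^k$ consists of the points $X$ with $|R(X)|\le\max_K|R|$ for all polynomials $R$.
We use three classical facts; see \cite{Hor} for the first two and \cite[Chapter II]{Gam} for the third.
\begin{enumerate}
\item[(F1)] A compact set equal to its polynomial hull has arbitrarily small Stein open neighborhoods $\Omega$. If such an $\Omega$ is the union of open sets $\Omega_+,\Omega_-$, then every holomorphic function on $\Omega_+\cap\Omega_-$ is a sum $h_++h_-$ with $h_\pm$ holomorphic on $\Omega_\pm$ (Cousin's first problem).
\item[(F2)] A holomorphic function on a closed complex submanifold of an open polydisc extends holomorphically to the polydisc.
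\item[(F3)] For $X^0\in\hat K$ there is a probability measure $\mu$ on $K$ such that $\log|R(X^0)|\le\int\log|R|\,d\mu$ for all polynomials $R$ (a Jensen measure).
\end{enumerate}

\subsection{Perturbed measurements and the dual problem}
Choose a vector $v$ with $\langle v|\tau_s|v\rangle=-1$, and put
\[
W:=I+|v\rangle\langle v|,\qquad\Lambda_\theta:=\Lambda+\theta W .
\]
Then $W\ge I$ and $\Tr\tau_sW=0$.
By (\ref{norm}), both traces below equal $1$ and have zero derivative at $\theta=0$. Hence there is $C_0>0$ with
\begin{align}
\Tr\trho e^{s\Lambda_\theta}\le e^{C_0\theta^2},\qquad\Tr\tsig e^{(s-1)\Lambda_\theta}\le e^{C_0\theta^2}\qquad(|\theta|\le1).\label{cheap}
\end{align}
So the perturbation costs only $O(\theta^2)$, although it moves the mean of the observable by at least $|\theta|$ in every state. This is the source of the improvement.

By Rellich's theorem \cite[Chapter II]{Kato}, $\Lambda_\theta=\sum_i\lambda_i(\theta)E_i(\theta)$, with eigenvalues and orthogonal rank-one projections that are real-analytic in $\theta$.
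We omit the argument at $\theta=0$ and denote derivatives there by dots. Then $\dot\lambda_i=\Tr E_iW\ge1$.

For a separable operator $A$, consider the minimum of $\Tr\trho^{\otimes n}T+\Tr\tsig^{\otimes n}T'$ over separable $T,T'$ with $T+T'=A$.
This is a sublinear function of $A$, and $I$ is an interior point of the separable cone.
A subgradient at $I$ is a Hermitian operator $Y_n$ with
\begin{align}
\Tr Y_n=e_n,\qquad\Tr Y_nA\le\min\{\Tr\trho^{\otimes n}A,\Tr\tsig^{\otimes n}A\}\quad\text{for all separable }A.\label{dual}
\end{align}
After averaging, $Y_n$ is permutation invariant.
Since $\Tr Y_n\ge0$, every separable POVM $\{M_y\}$ satisfies
\begin{align}
\sum_y|\Tr Y_nM_y|\le2\sum_y\min\{\Tr\trho^{\otimes n}M_y,\Tr\tsig^{\otimes n}M_y\}.\label{TV}
\end{align}

Let $X$ range over all complex $d\times d$ matrices.
Every homogeneous polynomial of degree $n$ in $X$ has the form $R(X)=\Tr AX^{\otimes n}$, and $R$ determines the symmetrization of $A$.
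Hence $\mathcal Y_n(R):=\Tr Y_nA$ is a well-defined linear functional on these polynomials.

\subsection{Two bounds on the dual functional}
Put $L:=\max\{a/s,b/(1-s)\}$. For $s-1\le t\le s$, let $K_t$ be the set of $X$ with
\begin{align}
\sum_i|\Tr XE_i(\theta)|\,e^{t\lambda_i(\theta)}\le e^{C_0\theta^2}\quad(|\theta|\le1),\qquad\|X\|_1\le e^{L|t|}.\label{Kt}
\end{align}
The sets $K_+:=\bigcup_{0\le t\le s}K_t$ and $K_-:=\bigcup_{s-1\le t\le0}K_t$ are compact. They are invariant under multiplication by complex numbers of modulus at most one.

\begin{lem}\label{L4}
Let $U$ be a bounded neighborhood of $K_+$, or of $K_-$. There is a constant $C_U$, independent of $n$, such that $|\mathcal Y_n(R)|\le C_U\sup_U|R|$ for all homogeneous $R$ of degree $n\ge1$.
\end{lem}
\begin{IEEEproof}
We treat $K_+$. For $K_-$, exchange $(\trho,s,\Lambda_\theta)$ with $(\tsig,1-s,-\Lambda_\theta)$.

A \emph{setting} consists of a single-copy POVM, a score for each outcome, and a weight. We allow two kinds.
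The first has POVM $\{E_i(\theta)\}$, scores $\lambda_i(\theta)$, and weight $e^{-C_0\theta^2}$, where $|\theta|\le1$.
The second is a measurement in an arbitrary orthonormal basis, with all scores $-L$ and weight $1$.
For a list of $n\ge1$ settings, with POVMs $\{M_{j,i}\}_i$ and product of weights $w$, consider the polynomials
\[
P(X)=w\sum_{i_1,\ldots,i_n}c_{i_1\ldots i_n}\prod_{j=1}^n\Tr XM_{j,i_j},\qquad|c_{i_1\ldots i_n}|\le\min\{1,e^{sS}\},
\]
where $S$ is the total score of the outcomes.
The set $\mathcal A$ of all such polynomials is closed under multiplication.

\emph{Step 1: $|\mathcal Y_n(P)|\le4$ for $P\in\mathcal A$ of degree $n$.}
Measure the copies with settings of the first kind. This determines $S$.
With probability $\min\{1,e^{sS}\}$, measure the other copies according to their settings. Otherwise, measure $\{E_i\}$ on them.
This is a separable POVM.

By (\ref{cheap}) and $e^{-sL}\Tr\trho\le1$, the first branch has total $\trho^{\otimes n}$-mass at most $1/w$.
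Each element of the second branch is at most the corresponding product $\Pi$ of projections $E_{i_j}(\theta_j)$, with $\theta_j=0$ on the remaining copies.
If $S'$ is the sum of their eigenvalues, then
\[
\min\{\Tr\trho^{\otimes n}\Pi,\Tr\tsig^{\otimes n}\Pi\}\le(1-s)e^{sS'}\Tr\trho^{\otimes n}\Pi+se^{(s-1)S'}\Tr\tsig^{\otimes n}\Pi
\]
by the arithmetic-geometric mean inequality. The sum over $\Pi$ is again at most $1/w$.
The claim follows from (\ref{TV}).

\emph{Step 2: if $|P(X)|\le1$ for all $P\in\mathcal A$, then $X\in K_+$.}
For a setting $j$ with weight $w_j$ and scores $S_{j,i}$, put $g_j(t):=w_j\sum_i|\Tr XM_{j,i}|e^{tS_{j,i}}$.
Fix a finite list of settings, and let $\nu$ be the measure $\prod_jw_j|\Tr XM_{j,i_j}|$ on its outcomes.
Repeat the list $k$ times and choose the phases of the coefficients to make all terms nonnegative. This gives $\int\min\{1,e^{sS}\}\,d\nu^{\otimes k}\le1$.
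By Chernoff's theorem for the finite measures $\nu$ and $e^{sS}\nu$, the $k$-th root of this integral tends to $\min_{0\le t\le s}\prod_jg_j(t)$, which is therefore at most $1$.

Discard the settings with $g_j\equiv0$. The functions $\log g_j$ are continuous and convex.
Since lists may contain repetitions, every convex combination of them has a nonpositive minimum on $[0,s]$.
The minimax theorem gives one $t\in[0,s]$ with $g_j(t)\le1$ for all settings.
This is (\ref{Kt}), because $\|X\|_1$ is the maximum of $\sum_i|\langle v_i|X|v_i\rangle|$ over orthonormal bases.

\emph{Step 3.}
The set $\mathcal A$ contains a basis of the linear forms.
By Step 2 and compactness, there are $P_1,\ldots,P_k\in\mathcal A$, including such a basis, and $\eta>0$, such that
$U':=\{X:\max_j|P_j(X)|<1+2\eta\}\subset U$.
The map $(P_1,\ldots,P_k)$ embeds $U'$ as a closed submanifold of the polydisc of radius $1+2\eta$.
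By (F2) and the open mapping theorem for Fr\'echet spaces, $R$ has an extension bounded by a constant times $\sup_U|R|$ on the polydisc of radius $1+\eta$.
Cauchy's estimates give
\[
R=\sum_{\gamma\in\mathbb N^k}c_\gamma P_1^{\gamma_1}\cdots P_k^{\gamma_k}\ \text{ near }0,\qquad\sum_\gamma|c_\gamma|\le C'\sup_U|R|,
\]
with $C'$ independent of $R$. Keep the terms of degree $n$ in $X$ and apply Step 1.
\end{IEEEproof}

\subsection{The polynomial hull}
Let $K:=K_+\cup K_-$. Write $x_i=x_i(X):=\Tr XE_i$ and $m(X):=\sum_i\lambda_i|x_i|$, and define the compact set
\[
N:=(\hat K\cap\{m=0\})\cup(K_+\cap\{m\ge0\})\cup(K_-\cap\{m\le0\}).
\]
It is invariant under multiplication by phases. The next lemma is the central step.

\begin{lem}\label{L5}
Every $X^0\in N$ satisfies $\sum_i|x_i(X^0)|\le1$. If moreover $\Tr X^0=1$, then $X^0$ is a density matrix.
\end{lem}
\begin{IEEEproof}
Suppose first that $m(X^0)\ne0$. Then $X^0\in K_t$ for some $t$ with $t\,m(X^0)\ge0$, and
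$\sum_i|x_i|+t\,m\le\sum_i|x_i|e^{t\lambda_i}\le1$ at $X^0$.
If $\Tr X^0=1$, this forces $t=0$. Then $\|X^0\|_1\le1=\Tr X^0$, so $X^0\ge0$.

Now let $X^0\in\hat K$ and $m(X^0)=0$. We may assume that the $x_i(X^0)$ do not all vanish.
Let $p$ be the probability distribution proportional to $|x_i(X^0)|$, and let $J$ be its support.
Since $\sum p_i\lambda_i=0$, every $X\in K_t$ satisfies
\begin{align}
f(X):=\sum_{i\in J}p_i\log\frac{|x_i|}{p_i}=\sum_{i\in J}p_i\log\frac{|x_i|e^{t\lambda_i}}{p_i}\le\log\sum_i|x_i|e^{t\lambda_i}\le0 .\label{f}
\end{align}
For a Jensen measure $\mu$ of $X^0$, we obtain $\log\sum_i|x_i(X^0)|=f(X^0)\le\int f\,d\mu\le0$. This is the first claim.

Assume also $\Tr X^0=1$. Then $x_i(X^0)=p_i$ and $f(X^0)=0$.
Hence (\ref{f}) is an equality on $Z:={\rm supp}\,\mu$, which means
\begin{align}
|x_i|=p_ie^{-t\lambda_i}\quad\text{on }Z\cap K_t,\text{ for all }i.\label{modulus}
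\end{align}
Moreover, the inequality in (F3) is an equality for each $x_i$ with $i\in J$.
It therefore extends to every polynomial $g$ in $X$ and the $1/x_i$, $i\in J$.
Applying it to $1+\eta g$ and letting $\eta\to0$ in $\mathbb C$, we get
\begin{align}
g(X^0)=\int g\,d\mu .\label{rep}
\end{align}
This identity passes to uniform limits on $Z\cup\{X^0\}$.

Put $\dot x_i:=\Tr X\dot E_i$. For $X\in Z\cap K_t$, the first inequality in (\ref{Kt}) is an equality at $\theta=0$. Expanding it gives
\[
\theta\sum_{i\in J}p_i\Big(\re\frac{\dot x_i}{x_i}+t\dot\lambda_i\Big)+|\theta|\sum_{i\notin J}|\dot x_i|e^{t\lambda_i}\le O(\theta^2),
\]
so both sums vanish. Define
\[
z(X):=\Big(\sum_{i\in J}p_i\dot\lambda_i\Big)^{-1}\sum_{i\in J}p_i\frac{\dot x_i}{x_i}.
\]
Then $\re z=-t$ on $Z\cap K_t$.
For $i\notin J$, the function $\dot x_i$ vanishes on $Z$, and by (\ref{rep}) also at $X^0$. Since $\sum_i\dot E_i=0$, it follows that $z(X^0)=0$.

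By (\ref{modulus}), the function $x_ie^{-z\lambda_i}$ has modulus $p_i$ on $Z$. By (\ref{rep}), its mean is $p_i$.
So it equals $p_i$ on $Z$.
Consequently, for $X\in Z$ and $z=z(X)$,
\begin{align}
\Tr Xe^{-z\Lambda}=1,\qquad
-z\,q(X)=\frac{d}{d\theta}\Tr Xe^{-z\Lambda_\theta}\Big|_{\theta=0}=\sum_{i\in J}p_i\Big(\frac{\dot x_i}{x_i}-z\dot\lambda_i\Big)=0,\label{zq}
\end{align}
where $q(X):=\Tr X\Gamma_{-z\Lambda}(W)$.

Suppose that $X\in Z$ and $\re z=0$. Then $X\in K_0$, so $\|X\|_1\le1$.
The matrix $V=e^{-z\Lambda}$ is unitary and $\Tr VX=1$. Hence $VX$ is a density matrix, and
\[
q(X)=\int_0^1\Tr\big[(VX)\,e^{-uz\Lambda}We^{uz\Lambda}\big]du\ge1 .
\]
By compactness, there is $\eta>0$ such that $q\ne0$ on $Z\cap\{|\re z|<\eta\}$.
In view of (\ref{zq}), the set $z(Z)$ lies in the union of $\{0\}$ and two closed rectangles, one in each open half-plane.
By Runge's theorem, the indicator function of $\{0\}$ is a uniform limit of polynomials on this union.
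So (\ref{rep}) gives $\mu\{z=0\}=1$.
At points of $Z$ with $z=0$, the matrix $X=VX$ is a density matrix. Hence so is $X^0=\int X\,d\mu$.
\end{IEEEproof}

The two bounds of Lemma \ref{L4} can be combined into a bound that involves only $N$.

\begin{lem}\label{L6}
Let $\mathcal F$ be a compact set of homogeneous quadratic polynomials, each satisfying $|F|<1$ on $N$.
Then $\sup_{F\in\mathcal F}|\mathcal Y_{2k}(F^k)|$ decays exponentially in $k$.
\end{lem}
\begin{IEEEproof}
By compactness, it suffices to treat a closed polydisc $\mathcal F$ in the space of coefficients.
Then $\hat K\times\mathcal F$ equals its polynomial hull.
Let $\Sigma:=\{(X,F):F(X)=1\}$.
The closed set $\Sigma\cap\{m=0\}$ misses $\hat K\times\mathcal F$, so it misses some Stein neighborhood $\Omega$ of that set.
Put
\[
\Omega_\pm:=\Omega\setminus(\Sigma\cap\{\pm m\ge0\}).
\]
These open sets cover $\Omega$, and their intersection is $\Omega\setminus\Sigma$. By the definition of $N$, we have $K_\pm\times\mathcal F\subset\Omega_\pm$.
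Now (F1) gives
\[
\frac1{1-F(X)}=h_+(X,F)+h_-(X,F),\qquad h_\pm\text{ holomorphic on }\Omega_\pm .
\]
Choose bounded neighborhoods $U_\pm$ of $K_\pm$ and $\eta>0$ such that $(\zeta X,F)\in\Omega_\pm$ whenever $X\in\overline U_\pm$, $|\zeta|\le e^\eta$, and $F\in\mathcal F$.
Let $h_{\pm,n}$ be the part of degree $n$ in the Taylor expansion of $h_\pm$ in $X$ at $0$.
Cauchy's estimate in $\zeta$ shows that $h_{\pm,n}=O(e^{-\eta n})$ uniformly on $U_\pm\times\mathcal F$.
Since $F^k=h_{+,2k}+h_{-,2k}$, Lemma \ref{L4} completes the proof.
\end{IEEEproof}

\subsection{Evaluation of $\Tr Y_n$}
Let $n=2k$ and $\kappa:=1/(32C_0)$, and let $\theta>0$ be small.
We decompose the identity by an auxiliary measurement, which uses independent centered Gaussian variables $G_0,G_1$ of variance $\kappa k$.
Measure $\Lambda$ on the first $k$ copies, let $S_0$ be the sum of the results, and let $\pm$ be the sign of $S_0+G_0$.
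Then measure $\Lambda_{\pm\theta}$ on the other $k$ copies, with sum $S_1$.
Let $A_\pm$ be the POVM element of the event that the sign is $\pm$ and $\pm(S_1+G_1)\ge k\theta/2$.
Let $R_\pm$ be the element for the same sign and the opposite inequality. Then
\begin{align}
e_n=\Tr Y_n(A_++A_-+R_++R_-).\label{four}
\end{align}
We bound the terms $A_+$ and $R_+$. The other two are treated in the same way, with $(\tsig,1-s,-\Lambda)$ in place of $(\trho,s,\Lambda)$.

Put $S=S_0+S_1$ and $\gamma=\theta/(4\kappa)$, and take $\theta$ so small that $\gamma\le\min\{s,1-s\}$.
The operator $A_+$ is a nonnegative combination of the product projections $\Pi$ of the measurement. The coefficient of $\Pi$ is at most
\[
\Pr\{G_0+G_1\ge k\theta/2-S\}\le e^{\gamma(S-k\theta/2)+\kappa k\gamma^2}=e^{\gamma S-2C_0k\theta^2}.
\]
Considering the two signs of $S$, we have
\[
e^{\gamma S}\min\{\Tr\trho^{\otimes n}\Pi,\Tr\tsig^{\otimes n}\Pi\}\le e^{sS}\Tr\trho^{\otimes n}\Pi+e^{(s-1)S}\Tr\tsig^{\otimes n}\Pi .
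\]
Thus (\ref{dual}) and (\ref{cheap}) yield $\Tr Y_nA_+\le2e^{-C_0k\theta^2}$.

For $R_+$ we use the inversion formula
\[
\Pr\{x+G_0\ge0\}=\frac1{2\pi}\int_{\mathbb R}e^{zx+\kappa kz^2/2}\,\frac{dv}{z},\qquad z=t+iv,\ t>0 .
\]
Put $C_1:=\kappa+2\|\Lambda\|^2$, $t:=\theta/(4C_1)$, and $z_j:=t+iv_j$ for $j=0,1$. Applying the formula to both halves gives
\begin{align}
\Tr Y_nR_+=\frac1{4\pi^2}\int_{\mathbb R^2}\mathcal Y_n(F_v^k)\,e^{-\kappa k|v|^2/4}\,\frac{dv_0\,dv_1}{z_0z_1},\label{Rint}
\end{align}
where
\[
F_v(X):=e^{\kappa(z_0^2+z_1^2)/2+\kappa|v|^2/4+\theta z_1/2}\,(\Tr Xe^{z_0\Lambda})(\Tr Xe^{-z_1\Lambda_\theta}).
\]
The scalar prefactor has modulus $\exp(\kappa t^2+\theta t/2-\kappa|v|^2/4)$.

We claim that, for sufficiently small $\theta$, we have $|F_v|<1$ on $N$ for all $v\in\mathbb R^2$.
Otherwise there is a sequence of $(\theta,v,X)$ with $\theta\to0$, $X\in N$, and $|F_v(X)|\ge1$.
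The two traces are bounded uniformly in $v$, so $v$ stays bounded. Pass to a subsequence along which $v\to v^0$ and $X\to X^0$.
By the first part of Lemma \ref{L5}, both limiting traces have modulus at most $1$.
Hence $v^0=0$ and $|\Tr X^0|=1$.
After multiplying the sequence by a fixed phase, the second part of Lemma \ref{L5} shows that $X^0$ is a density matrix.

We have $e^{-z_1\Lambda_\theta}-e^{-z_1\Lambda}=-z_1\theta\int_0^1\Gamma_{-z_1\Lambda_{u\theta}}(W)\,du$ and $z_1\to0$. So along the sequence,
\[
\Tr Xe^{-z_1\Lambda_\theta}=e^{-z_1\theta q}\Tr Xe^{-z_1\Lambda}
\]
with complex numbers $q$ converging to the real number $\Tr X^0W\ge1$. Also
\[
|\Tr Xe^{z_0\Lambda}|\,|\Tr Xe^{-z_1\Lambda}|\le\sum_{i,j}|x_i||x_j|\cosh\big(t(\lambda_i-\lambda_j)\big)\le e^{2\|\Lambda\|^2t^2}.
\]
Therefore,
\begin{align*}
\log|F_v(X)|&\le C_1t^2+\frac{\theta t}2-\theta t\re q+\theta v_1\im q-\frac{\kappa v_1^2}4\\
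&\le C_1t^2+\frac{\theta t}2-\theta t\re q+\frac{\theta^2(\im q)^2}{\kappa}
\le-\frac{\theta^2}{16C_1}+o(\theta^2).
\end{align*}
This contradicts $|F_v(X)|\ge1$ and proves the claim.

Fix such a $\theta$. The family $\{F_v\}\cup\{0\}$ is compact, so Lemma \ref{L6} and (\ref{Rint}) show that $\Tr Y_nR_+$ decays exponentially.
By (\ref{four}), so does $e_{2k}$.
Ignoring one copy gives $e_{2k+1}\le e^{\max\{a,b\}}e_{2k}$. This completes the proof of Theorem \ref{T1}.

\section{Proof of the two-way LOCC bound: Theorem \ref{T2}}\label{s7}
\subsection{Convexity of $\phi$}
A continuous function with a local supporting line at every interior point is convex.
So fix $s\in(0,1)$. If $\tau_s\ge0$, Lemma \ref{L2} provides such a line.

Otherwise, choose an eigenbasis of $\Lambda$ with $\lambda_1-\lambda_2=2l>0$ and $\tau_{12}:=(\tau_s)_{12}=c\sqrt{\pi_1\pi_2}$, where $c>1$. Put
\[
x:=sl,\quad y:=(1-s)l,\quad f(x):=\frac{\sinh x}x,\quad k(x):=x\coth x,\quad
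\delta:=\frac{k(x)-k(y)}l,\quad \mu:=(1-s)k(x)+sk(y)-1 .
\]
By (\ref{norm}), $\trho$ and $\tsig$ are real in this basis, with
\[
c_1:=\frac{\trho_{12}}{\sqrt{\trho_{11}\trho_{22}}}=\frac c{f(x)},\qquad
c_2:=\frac{\tsig_{12}}{\sqrt{\tsig_{11}\tsig_{22}}}=\frac c{f(y)} .
\]
Let $p_i(\vartheta),q_i(\vartheta)$ be their diagonal entries in the basis rotated by the angle $\vartheta$. Put $G(u,\vartheta):=\sum_ip_i(\vartheta)^{1-u}q_i(\vartheta)^u$.

The minimizer $H_u$ is unique, and it is bounded because its eigenvalues are log-likelihood ratios. Hence it is real and continuous in $u$.
For $u$ near $s$, it follows that $e^{\phi(u)+(1-u)a+ub}=G(u,\vartheta)$ for some $\vartheta$ near $0$.
At $(s,0)$, the function $G$ has value $1$ and zero gradient.
It thus suffices to show that its Hessian there is positive definite.

With dots denoting $\vartheta$-derivatives at $0$, we have $\dot p_1=-\dot p_2=2\trho_{12}$ and $\ddot p_1=-\ddot p_2=2(p_2-p_1)$. This gives
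\[
\pi_1\frac{\dot p_1}{p_1}=2\tau_{12}(k(x)+x),\quad\pi_2\frac{\dot p_2}{p_2}=-2\tau_{12}(k(x)-x),\quad
\sum_i\pi_i\frac{\ddot p_i}{p_i}=2\pi_2(e^{2x}-1)+2\pi_1(e^{-2x}-1).
\]
The same formulas hold for $q_i$ with $-y$ in place of $x$.
Using $(1-s)e^{2x}+se^{-2y}-1=2e^{x-y}(1-\delta)\sinh x\sinh y$, we obtain
\begin{align*}
G_{uu}&=4l^2\pi_1\pi_2,\qquad G_{u\vartheta}=4l\tau_{12}\mu,\\
\frac{G_{\vartheta\vartheta}}{4xy}&=\pi_2\big[f(x)f(y)e^{x-y}(1-\delta)-c^2(1+\delta)^2\big]
+\pi_1\big[f(x)f(y)e^{y-x}(1+\delta)-c^2(1-\delta)^2\big].
\end{align*}
Since $G_{u\vartheta}^2/G_{uu}=4c^2\mu^2$, it is enough to prove
\begin{align}
f(x)f(y)e^{x-y}(1-\delta)>c^2\Big[(1+\delta)^2+\frac{\mu^2}{xy}\Big]\label{hess}
\end{align}
and the same inequality with $x,y$ exchanged.

Put $g:=\log c^2>0$. From $\log f(x)\le x^2/6$, we get $0<1-c_1^2\le x^2/3-g$, and likewise for $c_2$ and $y$. Hence
\[
7\ge h(\rho,\sigma)-1=\frac{\cosh l-c_1c_2}{\sqrt{(1-c_1^2)(1-c_2^2)}}-1
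\ge\frac{\cosh l-1}{\sqrt{(1-c_1^2)(1-c_2^2)}}\ge\frac{l^2/2+l^4/24}{xy/3-g}.
\]
That is,
\[
0<g\le\frac{l^2}{84}-\frac{l^4}{168}-\frac{(x-y)^2}{12}.
\]
In particular $l^2<2$ and $|x-y|<1/\sqrt{14}<0.27$.

The expansion $k(x)=1+\sum_{j\ge1}2x^2/(x^2+\pi^2j^2)$ shows that $dk/d(x^2)$ lies in $[\frac13-\frac{2x^2}{45},\frac13]$. Therefore
\[
0\le\mu\le\frac{xy}3,\qquad|\delta|<0.09,\qquad|x-y-3\delta|\le\frac{|x-y|(x^2+y^2)}{15}\le0.018(x^2+y^2).
\]
Further, $\log f(x)\ge x^2/6-x^4/180\ge0.155x^2$, and likewise for $y$.
Finally, $\log(1-\delta)-2\log(1+\delta)\ge-3\delta$ for $|\delta|<1/3$.
So the logarithm of the ratio of the two sides of (\ref{hess}) is at least
\[
0.137(x^2+y^2)-\frac{xy}{9\cdot0.91^2}-\frac{l^2}{84}\ge(0.0685-0.034-0.012)\,l^2>0 .
\]
These estimates are symmetric in $x$ and $y$. Hence $\phi$ is convex.

\subsection{Change of measure}
As in \cite{H09}, we construct an auxiliary distribution close to both hypotheses.
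Because copies can be revisited, it is chosen step by step, in the manner of Blackwell's games with vector payoffs \cite{Bla}.

Refine the protocol so that each outcome has one Kraus operator, and omit outcomes of probability zero.
At any stage, each party has a pair of conditional states, proportional to $A\rho A^*$ and $A\sigma A^*$ for some $A$.
If $A$ has rank one, these states coincide and their function $\phi$ is zero.
Otherwise they form a full-rank qubit pair with the same value of $h$.
In both cases their function $\phi$ is convex on $[0,1]$. By (\ref{touch}), it is also differentiable on $(0,1)$.
All their log-likelihood ratios are bounded in modulus by $\log(4h^2)<6$, so this function is $6$-Lipschitz. It vanishes at $0$ and $1$.

Call $(a',b')\in[0,12]^2$ a \emph{budget} for a pair if its function $\phi$ satisfies $\phi(u)+(1-u)a'+ub'\ge0$ on $[0,1]$.
By convexity, the tangent at any $u$ (one-sided at the endpoints) gives the budget
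\begin{align}
\big(u\phi'(u)-\phi(u),\ (u-1)\phi'(u)-\phi(u)\big).\label{budget}
\end{align}

Suppose that a party with budget $(a',b')$ applies an instrument. Let $p_y,q_y$ be its outcome probabilities under the two hypotheses, and let $\phi_y$ belong to the resulting pairs. Put
\[
\chi(u):=\log\sum_yp_y^{1-u}q_y^ue^{\phi_y(u)}.
\]
An instrument followed by a POVM is a POVM, so $\chi(u)+(1-u)a'+ub'\ge0$.
Let $u$ minimize this function on $[0,1]$. Its tangent at $u$ is then nonnegative at both $0$ and $1$.
Define $v_y:=p_y^{1-u}q_y^ue^{\phi_y(u)-\chi(u)}$, and let $(a_y,b_y)$ be the budget (\ref{budget}) of $\phi_y$ at $u$. Then
\begin{align}
\begin{split}
\sum_yv_y\Big(\log\frac{v_y}{p_y}+a_y\Big)&=u\chi'(u)-\chi(u)\le a',\\
\sum_yv_y\Big(\log\frac{v_y}{q_y}+b_y\Big)&=(u-1)\chi'(u)-\chi(u)\le b',
\end{split}\label{step}
\end{align}
and both logarithms are bounded in modulus by $12$.

Fix $0<b<\DM(\rho\|\sigma)$ and $a=B_e^\to(b)$. Start every party with the budget $(a,b)$, which is of the form (\ref{budget}).
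Draw each outcome according to $v$, and update the budget of the acting party.
Let $V$ be the resulting law of the transcript, let $P,Q$ be its laws under the two hypotheses, and let $(a^{(i)},b^{(i)})$ be the current budget of party $i$.
By (\ref{step}), the process
\[
\Xi:=\log(V/P)+\sum_{i=1}^na^{(i)}
\]
is a $V$-supermartingale starting at $na$. In particular $D(V\|P)\le na$.

We bound its fluctuations independently of the number of steps.
Since $|\log(v_y/p_y)|\le12$, we have $\sum_yv_y\log^2(v_y/p_y)\le C_2D(v\|p)$ with an absolute constant $C_2$.
So the expected sum of squared increments of $\log(V/P)$ is at most $C_2na$.
Each $12-a^{(i)}$ is a submartingale with values in $[0,12]$, and so its expected sum of squared increments is at most $144$.
Only one budget changes at each step.
Hence the martingale part of $\Xi$ has variance $O(n)$.

The same holds with $Q$ and $b$. By Chebyshev's inequality, there is a constant $C_3$ such that, with $V$-probability at least $1/2$,
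\[
\log(V/P)\le na+C_3\sqrt n\quad\text{and}\quad\log(V/Q)\le nb+C_3\sqrt n .
\]
Every two-way LOCC test therefore satisfies
\[
e^{na}\alpha_n+e^{nb}\beta_n\ge\sum\min\{e^{na}P,e^{nb}Q\}\ge\tfrac12e^{-C_3\sqrt n}.
\]
Taking $a=b=C^\to$ gives $C^\leftrightarrow=C^\to$.
For $b<r$ we get $B_e^\leftrightarrow(r)\le B_e^\to(b)$.
The function $B_e^\to$ is convex, hence continuous, on $(0,\infty)$, and it vanishes from $\DM(\rho\|\sigma)$ on.
Letting $b$ increase to $\min\{r,\DM(\rho\|\sigma)\}$ completes the proof.

\section{Proofs of Theorems \ref{T3}(b) and \ref{T4}}\label{s8}
\subsection{Theorem \ref{T3}(b)}
Let $s\le0$. The function $g(M):=(\Tr\rho M)^{1-s}(\Tr\sigma M)^s$ is sublinear on positive semidefinite matrices.
The supremum of $\sum_yg(M_y)$ over decompositions $\sum_yM_y=A$ is superlinear in $A$.
A supergradient at $I$ gives $Y$ with $\Tr Y=e^{\phi(s)}$ and $0\le g(M)\le\Tr YM$.
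Multiplying these inequalities and using sublinearity, we obtain
\[
(\Tr\rho^{\otimes n}M)^{1-s}(\Tr\sigma^{\otimes n}M)^s\le\Tr Y^{\otimes n}M
\]
for all separable $M$. Summation over a POVM proves the first inequality.
In particular $(1-\alpha_n)^{1-s}\beta_n^s\le e^{n\phi(s)}$, and (\ref{oneway}) gives $B_e^{*\sep}(r)=B_e^{*\to}(r)$.

For the second inequality, symmetry allows us to assume $0<s\le1/2$.
Put $\xi:=e^{s\Lambda}\trho e^{s\Lambda}$, so that $\Gamma_{-s\Lambda}(\xi)=\tau_s$.
Let $\tilde P,\tilde Q,\tilde R$ be the outcome measures of the POVM $\{M_y\}$ on $\trho^{\otimes n},\tsig^{\otimes n},\xi^{\otimes n}$.
We must show $\sum\tilde P^{1-s}\tilde Q^s\ge1$. The Cauchy-Schwarz inequality gives
\[
1=\sum_y\Tr(e^{s\Lambda}\trho)^{\otimes n}M_y\le\sum_y\sqrt{\tilde P(y)\tilde R(y)} .
\]
If $s=1/2$, then $\xi=\tsig$ and we are done.

Otherwise let $p:=(1-s)/(1-2s)>1$. By \cite[Lemma 3 and Theorem 4]{BFT} and homogeneity,
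\[
\max_M\sum_y(\Tr\xi M_y)^p(\Tr\tsig M_y)^{1-p}=\sup_{X>0}\big(p\Tr\xi X^{1-1/p}+(1-p)\Tr\tsig X\big).
\]
The objective on the right is concave. By (\ref{norm}), it is stationary at $X=e^{(s-1)\Lambda}$, where its value is $1$.
The first inequality, applied to $(\xi,\tsig)$, thus yields $\sum\tilde R^p\tilde Q^{1-p}\le1$.
H\"older's inequality finishes the proof:
\[
1\le\sum\sqrt{\tilde P\tilde R}\le\Big(\sum\tilde P^{1-s}\tilde Q^s\Big)^{\frac1{2(1-s)}}\Big(\sum\tilde R^p\tilde Q^{1-p}\Big)^{\frac1{2p}}.
\]

\subsection{Theorem \ref{T4}}
We adapt the method of Nussbaum-Szko{\l}a \cite{NS} by means of Lemma \ref{L3}.
Choose a basis $\{B_k\}$ of the Hermitian matrices that is orthonormal for the form $\langle\cdot,\mathcal J_\rho(\cdot)\rangle$ and diagonalizes $\langle\cdot,\mathcal J_\sigma(\cdot)\rangle$, with diagonal entries $\mu_k>0$.
Write $I=\sum_kc_kB_k$. Then $\hat p_k:=c_k^2$ and $\hat q_k:=\mu_kc_k^2$ are probability distributions with the same support.
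Expand a PPT test in the product basis, with coefficients $t_{\bf k}$. Lemma \ref{L3} gives
\[
\alpha_n+\beta_n\ge\sum_{\bf k}\big(t_{\bf k}^2+\mu_{\bf k}(c_{\bf k}-t_{\bf k})^2\big)\ge\frac12\sum_{\bf k}\min\{\hat p^n({\bf k}),\hat q^n({\bf k})\},
\]
where $\mu_{\bf k}$ and $c_{\bf k}$ denote products over the copies.
By Chernoff's theorem, $C^{\PPT}\le-\log\sum_k\hat p_k^{1-s}\hat q_k^s$ for some $s\in(0,1)$.

For $\gamma>0$, consider the strictly convex function $\|\rho^{1/2}X\|_2^2+\gamma\|(I-X)\sigma^{1/2}\|_2^2$.
Let $\rho=\sum_ir_i|u_i\rangle\langle u_i|$ and $\sigma=\sum_jr'_j|u'_j\rangle\langle u'_j|$ be spectral decompositions.
Minimizing over Hermitian $X$ and over all complex $X$ gives, respectively, the two sides of
\[
\sum_k\frac{\gamma\hat p_k\hat q_k}{\hat p_k+\gamma\hat q_k}\ge\sum_{i,j}\frac{\gamma r_ir'_j}{r_i+\gamma r'_j}|\langle u_i|u'_j\rangle|^2 .
\]
The complex minimizer solves $\rho X=\gamma(I-X)\sigma$, so it equals $\gamma\rho^{-1}\sigma+O(\gamma^2)$.
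For non-commuting states and small $\gamma$ it is not Hermitian, and the inequality is strict.
Integration against $\gamma^{-1-s}d\gamma$ yields $\sum_k\hat p_k^{1-s}\hat q_k^s>\Tr\rho^{1-s}\sigma^s$.
Since $C^{\rm all}\ge-\log\Tr\rho^{1-s}\sigma^s$ by \cite{Aud}, the theorem follows.

\section{Concluding remarks and future study}
For two full-rank states in finite dimension, we have compared separable POVMs with one-way LOCC in all four asymptotic formulations.
The Stein and Han-Kobayashi exponents always agree.
The Hoeffding and Chernoff exponents agree exactly when the tilted matrix is a state.
When it is not, a separable POVM is strictly better, and for some qubit pairs it is also strictly better than every LOCC protocol.

Our proof gives neither the value of the separable exponent in this case nor an explicit measurement achieving (\ref{gain}). Both remain to be found.
We also do not know whether the separable and PPT exponents coincide when $\tau_s\not\ge0$.
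Finally, states without full rank are not covered, because the minimum in (\ref{varphi}) need not be attained for them.

\begin{thebibliography}{99}
\bibitem{Chernoff} H. Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol. 23, pp. 493--507, 1952.
\bibitem{Hoe} W. Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, vol. 36, pp. 369--401, 1965.
\bibitem{HK} T. S. Han and K. Kobayashi, ``The strong converse theorem for hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, pp. 178--180, 1989.
\bibitem{HP} F. Hiai and D. Petz, ``The proper formula for relative entropy and its asymptotics in quantum probability,'' \emph{Commun. Math. Phys.}, vol. 143, pp. 99--114, 1991.
\bibitem{ON} T. Ogawa and H. Nagaoka, ``Strong converse and Stein's lemma in quantum hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, pp. 2428--2433, 2000.
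\bibitem{Aud} K. M. R. Audenaert et al., ``Discriminating states: The quantum Chernoff bound,'' \emph{Phys. Rev. Lett.}, vol. 98, 160501, 2007.
\bibitem{NS} M. Nussbaum and A. Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol. 37, pp. 1040--1057, 2009.
\bibitem{H07} M. Hayashi, ``Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding,'' \emph{Phys. Rev. A}, vol. 76, 062301, 2007.
\bibitem{Nag} H. Nagaoka, ``The converse part of the theorem for quantum Hoeffding bound,'' arXiv:quant-ph/0611289.
\bibitem{H09} M. Hayashi, ``Discrimination of two channels by adaptive methods and its application to quantum system,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, pp. 3807--3820, 2009; arXiv:0804.0686.
\bibitem{Hbook} M. Hayashi, \emph{Quantum Information: An Introduction}. Springer, 2006.
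\bibitem{CVMB} J. Calsamiglia, J. I. de Vicente, R. Mu\~noz-Tapia, and E. Bagan, ``Local discrimination of mixed states,'' \emph{Phys. Rev. Lett.}, vol. 105, 080504, 2010; arXiv:1004.5522.
\bibitem{Ben} C. H. Bennett et al., ``Quantum nonlocality without entanglement,'' \emph{Phys. Rev. A}, vol. 59, pp. 1070--1091, 1999.
\bibitem{CH} E. Chitambar and M.-H. Hsieh, ``Asymptotic state discrimination and a strict hierarchy in distinguishability norms,'' arXiv:1311.1536.
\bibitem{MW} W. Matthews and A. Winter, ``On the Chernoff distance for asymptotic LOCC discrimination of bipartite quantum states,'' arXiv:0710.4113.
\bibitem{HO} M. Hayashi and M. Owari, ``Tight asymptotic bounds on local hypothesis testing between a pure bipartite state and the white noise state,'' arXiv:1409.3897.
\bibitem{CWY} H.-C. Cheng, A. Winter, and N. Yu, ``Discrimination of quantum states under locality constraints in the many-copy setting,'' arXiv:2011.13063.
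\bibitem{Mar} A. Martineau, ``Sur les fonctionnelles analytiques et la transformation de Fourier-Borel,'' \emph{J. Analyse Math.}, vol. 11, pp. 1--164, 1963.
\bibitem{BFT} M. Berta, O. Fawzi, and M. Tomamichel, ``On variational expressions for quantum relative entropies,'' \emph{Lett. Math. Phys.}, vol. 107, pp. 2239--2265, 2017; arXiv:1512.02615.
\bibitem{Hor} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland, 1990.
\bibitem{Gam} T. W. Gamelin, \emph{Uniform Algebras}. Prentice-Hall, 1969.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\bibitem{Bla} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, pp. 1--8, 1956.
\end{thebibliography}
\end{document}
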